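\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\p{\partial}
\newcommand\wt{\widetilde}

\title{Spacetime Diffeomorphisms Are the Only\\ Gauge Symmetries of Generic Causal Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Different neural networks can compute the same function. Hashimoto, Hirono and Sannai proposed that such redundancies are spacetime diffeomorphisms, with depth as time and feature space as space, and exhibited some symmetries of attention in this form. We prove that their proposal accounts for all redundancies of generic causal transformers, with no parametric assumption on the layers. The attention and feedforward maps may be arbitrary smooth functions of the tokens and of a continuous depth. Under explicit generic conditions, two such networks agree on all input sequences if and only if they differ by a reparametrization of depth and a depth-dependent change of coordinates applied to each token separately. The input-output map therefore determines every hidden state up to one diffeomorphism, independent of the context. The same holds for finite stacks of invertible layers, whose number is also determined. For multi-head softmax attention in continuous depth we obtain the complete gauge group explicitly. Without the causal mask, the main theorem is false.
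\end{abstract}

\section{Introduction}

How much of the inside of a neural network is fixed by the function it computes? Attempts to interpret transformers \citep{vaswani} study their hidden states. A property of those states belongs to the function only if every network computing the function shares it. To recognize such properties, one needs the complete list of redundancies.

Physics suggests what the list should be. \citet{hhs} regarded redundancies as gauge symmetries and characterized the infinitesimal ones of an unconstrained neural ODE \citep{node} as spacetime diffeomorphisms. They also identified part of the rescaling symmetry of self-attention with a linear spatial diffeomorphism. Their work leaves open whether a transformer has other symmetries. Applied to a sequence of $n$ tokens in $\R^d$, their characterization gives a diffeomorphism in dimension $nd+1$, which may mix the tokens and vary with $n$. The spacetime in which a transformer's weights are defined has dimension only $d+1$.

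We prove that every redundancy between generic causal transformers is a diffeomorphism
\begin{equation}\label{eq:diffeo}
(t,x)\mapsto(\tau(t),\phi_t(x))
\end{equation}
of this smaller spacetime.\footnote{These are the foliation-preserving diffeomorphisms, the gauge group of the gravity theory of \citet{horava}.} If two networks have the same outputs, their hidden states satisfy $x'_I(\tau(t))=\phi_t(x_I(t))$ for every input sequence, position $I$ and depth $t$. The networks need not share an activation function, an attention kernel, a number of heads or a feedforward width.

Earlier identifiability theorems work inside a parametric family. They include results for $\tanh$ networks \citep{fefferman}, unnormalized attention \citep{henry}, one multi-head layer \citep{tran} and stacks of single heads \citep{konda1}. The closest is due to \citet{konda2}, who identifies finite-depth LLaMA-style decoders, and identifies their sublayers even against wider decoders of the same kind. That result allows rotary positions and a bounded context, which ours do not. Its proof separates finitely many heads and neurons through their explicit formulas. Here the layers are unknown functions, and there is a continuum of them. We know of no previous identifiability theorem for transformers with either feature.

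Our proof uses the causal mask as a measuring device. A perturbation relayed $n$ times by causal attention acquires powers of the logarithm of position, as seen in the linear computation of \citet{chowdhury}.\footnote{For continuous-depth causal attention and its long-context limit, see \citet{karagodin} and \citet{duerinckx}. We take the limit by the ODE method of stochastic approximation \citep{ljung}.} Long prompts therefore reveal iterated integrals over depth. Scalar iterated integrals determine a path up to reparametrization and backtracking \citep{chen,hambly}, and \citet{chang} recover the path by inserting a letter into a long word. We adapt their insertion idea to matrix integrals by means of central polynomials \citep{formanek,razmyslov}. We then locate hidden tokens by a range test, as one locates point scatterers \citep{kirsch}.

The result also bears on the identification of a network with a bulk spacetime \citep{ads}. It says that boundary data determine the bulk up to diffeomorphism. Interactions make this possible, as they do in the reconstruction of Lorentzian geometry from nonlinear waves \citep{klu}.

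Our contributions are the following.
\begin{itemize}
\item We show that the gauge symmetries of nonparametric causal transformers of continuous depth are exactly the maps \eqref{eq:diffeo}, under conditions that we prove to be generic (Theorem~\ref{thm:main}, Proposition~\ref{prop:generic}).
\item We prove the counterpart for finite stacks of invertible layers, including uniqueness of the depth (Theorem~\ref{thm:discrete}).
\item We cover multi-head softmax attention with low-rank heads and an arbitrary feedforward term, and compute its gauge group (Theorem~\ref{thm:softmax}).
\end{itemize}

\section{Gauge symmetries in causal transformers}\label{sec:main}

We first define the models and state the main theorem. We then reconstruct time, and after that space.

\subsection{General causal transformers}

Throughout, $d\ge2$, and $M_d$ denotes the real $d\times d$ matrices. Tokens $x_1,x_2,\ldots\in\R^d$ evolve for $t\in[0,1]$ by
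\begin{equation}\label{eq:ode}
\dot x_I=F(t,x_I,\mu_I),\qquad \mu_I=\frac1I\sum_{J\le I}\delta_{x_J},
\end{equation}
where, for a finitely supported probability measure $\mu$,
\begin{equation}\label{eq:force}
F(t,x,\mu)=G\Bigl(t,x,\int k(t,x,y)\,d\mu(y)\Bigr).
\end{equation}
Here $k$ is any smooth function with values in an open convex set $O\subset\R^p$, and $G(t,x,u)$ is any smooth $\R^d$-valued function on $[0,1]\times\R^d\times O$. The number $p$ may differ between networks. To ensure that solutions exist, we assume
\begin{equation}\label{eq:growth}
|F(t,x,\mu)|\le C\bigl(1+|x|+\max_{y\in\operatorname{supp}\mu}|y|\bigr).
\end{equation}
We call $F$ a \emph{causal transformer}. Softmax attention is obtained by placing the numerators and denominators of its heads among the components of $k$. Smooth normalizations and feedforward maps are absorbed in $k$ and $G$.

Two causal transformers are \emph{equivalent} if they give the same outputs $x_I(1)$ for every finite sequence of inputs $x_I(0)\in\R^d$. Primes will mark objects belonging to the second network. We say that $F$ and $F'$ are \emph{related by a spacetime diffeomorphism} if there is a diffeomorphism \eqref{eq:diffeo} of $[0,1]\times\R^d$, equal to the identity at $t=0$ and $t=1$, such that
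\begin{equation}\label{eq:law}
\dot\tau(t)\,F'\bigl(\tau(t),\phi_t(x),\phi_{t*}\mu\bigr)=\p_t\phi_t(x)+D\phi_t(x)F(t,x,\mu).
\end{equation}
In that case $x_I'(\tau(t))=\phi_t(x_I(t))$ by the chain rule, so the networks are equivalent.

\subsection{There are no other gauge symmetries}

Our conditions concern the response of a token at $x$ to the displacement of a token at $y$. Define the $d\times d$ matrices
\[
R_t(x,\mu;y)=\p_y\p_\epsilon F\bigl(t,x,(1-\epsilon)\mu+\epsilon\delta_y\bigr)\big|_{\epsilon=0}
=\p_uG\Bigl(t,x,\int k\,d\mu\Bigr)\p_yk(t,x,y)
\]
and $B_t(x,y)=R_t(x,\delta_x;y)$. Let $Y_t$ be the flow of the single-token equation $\dot x=F(t,x,\delta_x)$. For $a\in(\R^d)^q$, put $\mu_a=q^{-1}\sum_i\delta_{a_i}$.

We call $F$ \emph{irreducible} if there is an open dense set $\Omega\subset\R^d$ such that, for all $t$ and all $x,y\in Y_t(\Omega)$, the products
\begin{equation}\label{eq:products}
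B_t(x,z_n)B_t(z_n,z_{n-1})\cdots B_t(z_1,y),\qquad n\ge1,\ z_j\in\R^d,
\end{equation}
span $M_d$. We call $F$ \emph{resolving} if the following hold for all $t$ and $q$.
\begin{itemize}
\item[(R1)] If $a_1,\ldots,a_q$ are distinct and $\sum_iB_t(z,a_i)\eta_i=0$ for all $z$, then all the vectors $\eta_i$ vanish.
\item[(R2)] For an open dense set of $a\in(\R^d)^q$, none of the functions $R_t(a_i,\mu_a;\cdot)$ is identically zero.
\end{itemize}
Informally, attention mixes all feature directions, distinguishes tokens at different places, and acts on almost every token.

\begin{theorem}\label{thm:main}
Let $F$ and $F'$ be irreducible causal transformers, and let $F$ be resolving. Then $F$ and $F'$ are equivalent if and only if they are related by a spacetime diffeomorphism.
\end{theorem}

The conditions hold after an arbitrarily small perturbation of any network. Let $C_b^\infty$ be the Fr\'echet space of smooth functions with bounded derivatives of every order.

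\begin{proposition}\label{prop:generic}
For every causal transformer $F$, the network $F+\int\kappa(t,x,y)\,d\mu(y)$ is irreducible and resolving for all $\kappa$ in a dense $G_\delta$ subset of $C_b^\infty$.
\end{proposition}

This is proved in Appendix~\ref{app:generic}. The next two subsections prove the ``only if'' part of Theorem~\ref{thm:main}.

\subsection{Reconstruction of time}

A \emph{phrase} is a tuple $v=(y_1,\ldots,y_q)$ of input tokens. A single token is a phrase with $q=1$. Let $Y^v(t)$ solve the \emph{unmasked} system
\[
\dot Y_i^v=F(t,Y_i^v,\mu_{Y^v}),\qquad Y_i^v(0)=y_i.
\]
By \eqref{eq:growth}, $v\mapsto Y^v(t)$ is a diffeomorphism of $(\R^d)^q$. Distinct tokens stay distinct, since they move in the same vector field. For phrases $v,w$ of lengths $q,q'$, let $B_{vw}(t)$ be the $qd\times q'd$ matrix with blocks
\begin{equation}\label{eq:Bvw}
B_{vw}(t)_{ij}=\frac1{q'}R_t\bigl(Y_i^v(t),\mu_{Y^v(t)};Y_j^w(t)\bigr).
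\end{equation}
A \emph{walk} of length $n\ge1$ is a sequence of phrases $\gamma=(v_0,\ldots,v_n)$. We put $B_\gamma=B_{v_nv_{n-1}}\cdots B_{v_1v_0}$ and extend this linearly to formal combinations of walks. We use the same notation for other families indexed by pairs of phrases.

A \emph{Volterra operator of order $n\ge1$ with symbol $b$} is an operator
\begin{equation}\label{eq:volterra}
(Qf)(t)=\int_0^t\frac{(t-r)^{n-1}}{(n-1)!}\bigl[b(r)+(t-r)\rho(t,r)\bigr]f(r)\,dr,
\end{equation}
where $b$ is a smooth matrix function and $\rho$ is continuous on $0\le r\le t\le1$. By the beta integral, orders add and symbols multiply under composition.

\begin{lemma}\label{lem:prompt}
Let $F$ and $F'$ be equivalent, and fix finitely many phrases. There are Volterra operators $H_{vw}$ and $H'_{vw}$ of order one, with symbols $B_{vw}$ and $B'_{vw}$, such that
\begin{equation}\label{eq:amplitude}
(H_\gamma J)(1)=(H'_\gamma J')(1)
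\end{equation}
for every walk $\gamma=(v_0,\ldots,v_n)$ among these phrases whose ends are single tokens. Here $J(t)=DY_t(v_0)$ and $J'(t)=DY'_t(v_0)$.
\end{lemma}

The full proof is in Appendix~\ref{app:prompt}.

\emph{Sketch of proof.} Form a prompt by repeating each $v_j$ in turn until the length has grown by a factor $e^{s_j}$. The derivative of the last output with respect to $v_0$, multiplied by $e^{s_1+\cdots+s_n}$, is an entire function of $s$ up to an exponentially small error. Its coefficient of $s_1\cdots s_{n-1}$ is $(H_\gamma J)(1)$.

\medskip
The quantities \eqref{eq:amplitude} integrate over all depths. A long product with positive scalar symbol selects one depth.

\begin{lemma}\label{lem:local}
Let $P$ have order $N$ and symbol $c(t)1_d$, where $c>0$. Put $\sigma(t)=\int_0^tc^{1/N}$ and $\Lambda=\sigma(1)$. Let $J:[0,1]\to M_d$ be continuous with $J(0)=1_d$. There is a continuous $U:[0,1]\to GL_d(\R)$ such that
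\begin{equation}\label{eq:lim1}
\frac{(Nj)!}{\Lambda^{Nj}}(P^jJ)(1)\longrightarrow U(1)\qquad(j\to\infty),
\end{equation}
and such that, for every $Q$ of order $n$ with symbol $b$ and every $t\in(0,1)$,
\begin{equation}\label{eq:lim2}
\frac{M!}{\Lambda^M}(P^lQP^jJ)(1)\longrightarrow c(t)^{-n/N}\,U(1)U(t)^{-1}b(t)U(t)
\end{equation}
as $j,l\to\infty$ with $j/(j+l)\to\sigma(t)/\Lambda$. Here $M=N(j+l)+n$.
\end{lemma}

\begin{proof}
Use $\sigma$ as the time variable. This preserves the form \eqref{eq:volterra} and multiplies a symbol of order $n$ by $c^{-n/N}$. We may thus work on $[0,\Lambda]$ with $c=1$. Let $\rho$ be the remainder of $P$ in \eqref{eq:volterra}, and solve $\dot U=\rho(t,t)U$ with $U(0)=1_d$.

Write the left side of \eqref{eq:lim2} as an integral over $0<t_0<\cdots<t_{j+l}<t_{j+l+1}=\Lambda$. Collect the factor $M!/\Lambda^M$ and the scalar factors in front of the square brackets in \eqref{eq:volterra}. Their product is the joint density of certain order statistics of $M$ independent uniform points in $[0,\Lambda]$. The point $t_0$ has rank one, and the rank increases by $N$ at each $P$ and by $n$ at $Q$. Under this probability law, $t_0$ and the largest gap tend to zero and $t_j\to t$, all in probability.

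The remaining integrand is the ordered product of $J(t_0)$, the bracket of $Q$, and the factors $1_d+(t_{i+1}-t_i)\rho(t_{i+1},t_i)$. It is uniformly bounded because the gaps sum to at most $\Lambda$. By convergence of Euler products, it tends in probability to $U(\Lambda)U(t)^{-1}b(t)U(t)$. Taking expectations proves \eqref{eq:lim2}. Omitting $Q$ proves \eqref{eq:lim1}.
\end{proof}

From now on, let $F$ and $F'$ be equivalent and irreducible. Let $\Omega$ be the intersection of their open dense sets, and fix $o\in\Omega$. A \emph{loop} is a walk from $o$ to $o$. Loops multiply by concatenation.

\begin{proposition}\label{prop:time}
There is an increasing diffeomorphism $\tau$ of $[0,1]$ with the following property. Put $\wt B_{vw}(t)=\dot\tau(t)B'_{vw}(\tau(t))$. For every $t$ and every linear combination $\gamma$ of loops, $B_\gamma(t)=0$ if and only if $\wt B_\gamma(t)=0$.
\end{proposition}

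\begin{proof}
We use the existence of central polynomials \citep{formanek,razmyslov}: for each $d$ there is a real multilinear polynomial $\mathsf p$ in noncommuting variables whose values on $M_d$ are scalar matrices, not all zero.

At any given time, irreducibility and multilinearity give loops $\gamma_1,\ldots,\gamma_r$ such that $B_\delta\ne0$ at that time, where $\delta=\mathsf p(\gamma_1,\ldots,\gamma_r)$. All loops in $\delta$ have the same length. Both $B_\delta$ and $B'_\delta$ are real scalars at all times. Apply this to both networks. By compactness, there are finitely many $\delta_j$, of lengths $N_j$, such that neither the functions $B_{\delta_j}$ nor the functions $B'_{\delta_j}$ have a common zero. Let $N$ be a common multiple of the numbers $2N_j$, and put
\begin{equation}\label{eq:clock}
\chi=\sum_j\delta_j^{N/N_j}.
\end{equation}
Then $B_\chi=c\,1_d$ and $B'_\chi=c'1_d$ with $c,c'>0$.

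Given finitely many loops, apply Lemma~\ref{lem:prompt} to the phrases occurring in them and in $\chi$. Apply Lemma~\ref{lem:local} to $P=H_\chi$ and $P'=H'_\chi$. Since $(P^jJ)(1)=(P'^jJ')(1)$ and both limits \eqref{eq:lim1} are nonzero, we get $\Lambda=\Lambda'$ and $U(1)=U'(1)$. Set $\tau=\sigma'^{-1}\circ\sigma$. This map depends only on $c$ and $c'$, and satisfies $\dot\tau^Nc'(\tau)=c$.

For each of the given loops $\gamma$, Eq.~\eqref{eq:lim2} with $Q=H_\gamma$ now yields
\[
\wt B_\gamma(t)=g(t)B_\gamma(t)g(t)^{-1},\qquad g(t)=U'(\tau(t))U(t)^{-1}.
\]
This extends to $t=0,1$ by continuity. Simultaneous conjugation preserves linear relations.
\end{proof}

\subsection{Reconstruction of space}

Define $\phi_t=Y'_{\tau(t)}\circ Y_t^{-1}$. It is the identity at $t=0$, and also at $t=1$ because the single-token outputs agree. For a phrase $v$, put
\[
a_i=Y_i^v(t),\qquad b_i=\phi_t^{-1}\bigl(Y_i'^{\,v}(\tau(t))\bigr).
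\]
We want to show that $a_i=b_i$. The following lemma does not use the resolving condition.

\begin{lemma}\label{lem:range}
Fix $t$ and $q$. For an open dense set of phrases $v$ of length $q$, and all $y,\eta\in\R^d$, there are vectors $\zeta_j$ such that
\begin{equation}\label{eq:range}
\sum_iB_t(z,a_i)\,R_t(a_i,\mu_a;y)\,\eta=\sum_jB_t(z,b_j)\,\zeta_j\qquad\text{for all }z.
\end{equation}
\end{lemma}

\begin{proof}
Put $u_j=Y_t^{-1}(b_j)$. The map $v\mapsto u$ is a diffeomorphism, so for an open dense set of $v$ all $u_j$ lie in $\Omega$. In the second network at time $\tau(t)$, the isolated token $u_j$ has the same position as the $j$th token of $v$. Suppressing the argument $t$, Eq.~\eqref{eq:Bvw} gives
\[
\wt B_{zv}=q^{-1}(\wt B_{zu_1},\ldots,\wt B_{zu_q})
\]
for every single token $z$.

Let $y,z\in\Omega$. By irreducibility of $F$, choose combinations $\alpha$ of walks from $o$ to $y$, and $\omega$ of walks from $z$ to $o$, with $B_\alpha=B_\omega=1_d$. By irreducibility of $F'$, the $j$th block of $\wt B_{vy}\wt B_\alpha$ equals $\wt B_{\beta_j}$ for a combination $\beta_j$ of walks from $o$ to $u_j$. The $\beta_j$ do not depend on $z$. By construction,
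\[
\wt B_\omega\Bigl(\wt B_{zv}\wt B_{vy}\wt B_\alpha-\frac1q\sum_j\wt B_{zu_j}\wt B_{\beta_j}\Bigr)=0.
\]
This is a linear relation among loops, so Proposition~\ref{prop:time} allows us to remove the tildes. We obtain \eqref{eq:range} at the points $Y_t(y)$ and $Y_t(z)$, with $\zeta_j=B_{\beta_j}\eta$. It extends to all $z$ by continuity. It extends to all $y$ because the possible right sides form a finite-dimensional space of functions, which is closed under pointwise limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$, and take $v$ as in Lemma~\ref{lem:range}, with distinct tokens and with $a$ as in (R2). Suppose that some $a_i$ is not among the $b_j$. Collect equal points in \eqref{eq:range} and apply (R1). This gives $R_t(a_i,\mu_a;y)\eta=0$ for all $y$ and $\eta$, contradicting (R2). Hence $\{a_i\}\subset\{b_j\}$ for a dense set of $v$, and by continuity for all $v$.

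For a phrase with distinct tokens, $b$ is therefore a permutation of $a$ at every time. The permutation is locally constant in $t$ and trivial at $t=0$. Thus $b=a$, that is,
\begin{equation}\label{eq:traj}
Y_i'^{\,v}(\tau(t))=\phi_t(Y_i^v(t)).
\end{equation}
By continuity this holds for all phrases. Differentiating in $t$ gives \eqref{eq:law} at $(x,\mu)=(a_i,\mu_a)$, and every tuple $a$ occurs. Finally, every pair $(x,\mu)$ is a limit of such pairs: approximate the weights of $\mu$ by repetitions, and add $x$ with weight tending to zero.
\end{proof}

\subsection{Why the mask and a nondegeneracy condition are needed}

Differentiating \eqref{eq:law} shows that $B$ transforms as a tensor:
\begin{equation}\label{eq:tensor}
\dot\tau\,B'_\tau(\phi_t(x),\phi_t(y))=D\phi_t(x)B_t(x,y)D\phi_t(y)^{-1}.
\end{equation}
Consider first $F=\operatorname{diag}(\beta_1(t),\ldots,\beta_d(t))\int(y-x)\,d\mu(y)$. Its outputs depend only on the integrals of the $\beta_i$. By \eqref{eq:tensor}, no spacetime diffeomorphism relates a network with all $\beta_i$ equal to one in which they differ. So the theorem fails if both conditions are dropped.

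Next consider
\[
F_\lambda=\int\bigl[e^{-|y-x|^2/2}(y-x)+\lambda(t)y\bigr]d\mu(y),\qquad \int_0^1\lambda=0.
\]
Without the mask, the mean token obeys $\dot{\bar x}=\lambda\bar x$, and differences of tokens do not depend on $\lambda$. All $F_\lambda$ therefore have the same unmasked input-output map.

Here $R=B=e^{-|w|^2/2}(1_d-ww^T)+\lambda1_d$, with $w=y-x$. For generic $|w|$, the product $B_t(x,y)B_t(y,x)$ is invertible and has the form $\alpha1_d+\beta ww^T$ with $\beta\ne0$. These matrices generate $M_d$, and any two points are joined by an invertible two-step product. Thus every $F_\lambda$ is irreducible. The network $F_0$ is resolving because the functions $e^{z\cdot a_i}$ are independent over polynomials. However, $\operatorname{tr}B_t(x,y)B_t(y,x)\to d\,\lambda(t)^2$ as $y\to\infty$. By \eqref{eq:tensor}, $F_0$ is not related to $F_\lambda$ unless $\lambda\equiv0$. So Theorem~\ref{thm:main} is false for unmasked attention.

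\section{Finite depth}\label{sec:discrete}

The same mechanism applies to discrete networks. Consider a stack
\[
x_I^{(l)}=F_l\bigl(x_I^{(l-1)},\mu_I^{(l-1)}\bigr),\qquad l=1,\ldots,D,
\]
where each $F_l$ has the form \eqref{eq:force}. Define $R_l$ and $B_l$ as before. We call a layer \emph{regular} if
\begin{itemize}
\item[(i)] $a\mapsto(F_l(a_i,\mu_a))_i$ is a diffeomorphism of $(\R^d)^q$ for every $q$;
\item[(ii)] it satisfies (R1) and (R2);
\item[(iii)] for every $x$, the images of the matrices $B_l(x,y)$, $y\in\R^d$, span $\R^d$.
\end{itemize}
A residual layer satisfies (i) when its branch is a contraction in the maximum norm, uniformly in $q$. By the argument of Appendix~\ref{app:generic}, a generic small perturbation then makes it regular.

\begin{theorem}\label{thm:discrete}
Two stacks of regular layers are equivalent if and only if they have the same depth $D$ and there are diffeomorphisms $\phi_l$ of $\R^d$, with $\phi_0=\phi_D=\mathrm{id}$, such that
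\begin{equation}\label{eq:dlaw}
F'_l\bigl(\phi_{l-1}(x),(\phi_{l-1})_*\mu\bigr)=\phi_l\bigl(F_l(x,\mu)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency follows by induction on $l$. For necessity, we use the discrete form of Lemma~\ref{lem:prompt}, given at the end of Appendix~\ref{app:prompt}. The quantity in \eqref{eq:amplitude} vanishes for walks longer than $D$. For walks of length $D$ it equals
\begin{equation}\label{eq:mps}
B^{(D)}_{v_Dv_{D-1}}\cdots B^{(1)}_{v_1v_0},
\end{equation}
where $B^{(l)}_{vw}$ is \eqref{eq:Bvw} formed from $R_l$ and the positions entering layer $l$.\footnote{The use of spanning conditions on the two sides of a cut parallels the uniqueness theory of matrix product states \citep{mps}.}

Consider walks through single tokens. By (i), (iii) and induction, the products over layers $1,\ldots,l$ along walks ending at a given token have images spanning $\R^d$. By (i) and (R1) with $q=1$, the products over layers $l+1,\ldots,D$ along walks starting at a given token have no common null vector. In particular, \eqref{eq:mps} is not identically zero, so the two depths agree.

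Fix $0<l<D$. Let $Y_l$ be the single-token map through $l$ layers, put $\phi_l=Y'_l\circ Y_l^{-1}$, and define $a_i,b_i,u_i$ at level $l$ as before. Take a vector $e$ and a walk $\alpha$ of length $l$ that passes through single tokens and ends at a phrase $v$. The $j$th component of $B'_\alpha e$ is a finite sum $\sum_\beta B'_\beta e_\beta$ over single-token walks of length $l$ ending at $u_j$.

Continue all these walks to a token $z$, and then by any common single-token walk to level $D$. As in Lemma~\ref{lem:range}, this gives a linear relation among the columns of the products \eqref{eq:mps} for the second stack. The same relation holds for the first. The final factors have no common null vector, so
\[
\sum_iB_{l+1}(z,a_i)(B_\alpha e)_i=\sum_jB_{l+1}(z,b_j)\zeta_j\qquad\text{for all }z,
\]
with $\zeta_j$ independent of $z$. For a dense set of $v$, (R2) for layer $l$ and the spanning property allow us to make any chosen component $(B_\alpha e)_i$ nonzero. Condition (R1) for layer $l+1$ and continuity then give $\{a_i\}\subset\{b_j\}$ for all $v$.

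The space of phrases with $q$ distinct tokens is connected, since $d\ge2$. On it, $b$ is therefore a fixed permutation of $a$. This permutation commutes with all relabelings, so it is trivial for $q\ge3$. Continuity and repetition of phrases give $b=a$ for all phrases. At level $D$ the unmasked outputs agree too, since they are limits of masked outputs (Appendix~\ref{app:prompt}). By (i), Eq.~\eqref{eq:dlaw} follows at every pair $(a_i,\mu_a)$, and hence everywhere.
\end{proof}

\section{Softmax transformers}\label{sec:softmax}

We now return to continuous depth and specialize to
\begin{equation}\label{eq:softmax}
F(t,x,\mu)=f(t,x)+\sum_{h=1}^{n_{\rm h}}\frac{\int e^{x^TA_h(t)y}\,V_h(t)y\,d\mu(y)}{\int e^{x^TA_h(t)y}\,d\mu(y)}.
\end{equation}
The feedforward term $f$ is any smooth function of at most linear growth. The matrices $A_h=W_h^{{\rm(q)}T}W_h^{\rm(k)}$ and $V_h=W_h^{{\rm(o)}T}W_h^{\rm(v)}$ have smooth factors of size $d_{\rm h}\times d$. Low-rank heads can violate (R1), so we use the following conditions instead, imposed at every $t$.
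\begin{itemize}
\item[(S1)] The quadratic forms $z^TA_hz$ are pairwise distinct. Each $A_h$, and each $A_h-A_l$ with $h\ne l$, has rank at least two.
\item[(S2)] $A_hV_l^2\ne0$ for all $h,l$.
\item[(S3)] None of the families $(A_h)$, $(A_h^T)$, $(V_h)$, $(V_h^T)$ has a common nonzero null vector.
\end{itemize}
If $2\le d_{\rm h}<d<n_{\rm h}d_{\rm h}$, these hold for an open dense set of smooth weight paths. If instead $n_{\rm h}d_{\rm h}=d$, the same is true among paths whose four concatenated weight matrices stay invertible (Appendix~\ref{app:generic}).

\begin{theorem}\label{thm:softmax}
Let $F$ have the form \eqref{eq:softmax} and satisfy {\rm(S1)--(S3)}.
\begin{itemize}
\item[\rm(a)] $F$ is irreducible, and every irreducible causal transformer equivalent to $F$ is related to it by a spacetime diffeomorphism.
\item[\rm(b)] Let $F'$ also have the form \eqref{eq:softmax} and satisfy {\rm(S1)--(S3)}. Then $F'$ is equivalent to $F$ if and only if it has the same number of heads and, after one relabeling of the heads,
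\begin{equation}\label{eq:group}
A'_h(\tau)=g^{-T}A_hg^{-1},\qquad \dot\tau V'_h(\tau)=gV_hg^{-1},\qquad \dot\tau f'(\tau,gx)=gf(t,x)+\dot gx.
\end{equation}
Here $\tau(t)$ is an increasing diffeomorphism of $[0,1]$, and $g(t)$ is a smooth path in $GL_d(\R)$ with $g(0)=g(1)=1_d$.
\end{itemize}
\end{theorem}

Full-rank factors of $A_h$ and $V_h$ are unique up to $GL_{d_{\rm h}}(\R)$. Thus the linear spatial diffeomorphisms, time reparametrizations and query-key rescalings considered by \citet{hhs}, together with value-output rescalings and head permutations, exhaust the redundancies of these attention weights and of the function $f$.

\begin{proof}
We use two elementary facts. First, exponentials of real polynomials with nonconstant pairwise differences are linearly independent over polynomials. To see this, restrict to a generic line and compare growth. Second, if a smooth vector-valued function of $(t,v)$ has rank at least two in $v$, then for an open dense set of $v$ it has no zero with $t\in[0,1]$. Indeed, its zeros lie locally in submanifolds of codimension two, whose projections have measure zero.

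We suppress $t$. Direct differentiation gives
\[
R(x,\mu;y)=\sum_hZ_h^{-1}e^{x^TA_hy}\,V_h\bigl[1_d+(y-\bar y_h)x^TA_h\bigr],
\]
where $Z_h$ is the softmax denominator and $\bar y_h$ is the attention-weighted mean. In particular,
\[
B(z,y)=\sum_he^{z^TA_h(y-z)}C_h(z,y),\qquad C_h(z,y)=V_h\bigl[1_d+(y-z)z^TA_h\bigr].
\]
Call $x$ \emph{good} if the vectors $A_h^Tx$ are distinct. By (S1), the inputs whose single-token trajectories are good at all times form an open dense set $\Omega$.

\emph{Irreducibility.} Let $x$ be good, and expand \eqref{eq:products} over sequences of heads. In the exponent, the terms quadratic in each $z_j$ identify the first $n$ heads. The term linear in $z_n$ then identifies the last head. By independence of exponentials, the span of \eqref{eq:products} contains every corresponding product of matrices $C_h$, with arbitrary heads.

Consider the walk $y\to0\to z_1\to z_2\to z_3\to z_4\to0\to w\to x$. Its part between the two zeros gives the products
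\[
C_i(0,z_4)C_h(z_4,z_3)C_l(z_3,z_2)C_l(z_2,z_1)C_j(z_1,0).
\]
The component of degree one in each of $z_1,\ldots,z_4$ is
\[
(z_4^TA_hV_l^2z_1)\;V_iV_hz_3\,z_2^TA_lV_j.
\]
These matrices span $M_d$ by (S2) and (S3). The initial factors $C_h(0,y)=V_h$ have no common null vector. Choose $w$ with $1+x^TA_h(w-x)\ne0$ and $1-w^TA_hw\ne0$ for all $h$. The square brackets in $C_h(x,w)$ and $C_h(w,0)$ are then invertible, so the images of the final factors $C_h(x,w)C_l(w,0)$ span $\R^d$. Hence the full products span $M_d$.

\emph{Proof of (a).} If $x$ is good, the images of $R(x,\mu;y)$ over all $y$ span $\R^d$. Indeed, a covector annihilating them annihilates each summand, hence each $V_h$ on setting $y=\bar y_h$.

Fix $t$ and $h$. Take $v$ as in Lemma~\ref{lem:range} such that all $a_i$ are good and the vectors $A_ha_i$ are distinct. Such $v$ are dense. If $A_ha_i$ is not among the $A_hb_j$, the exponent $z^TA_h(a_i-z)$ occurs only once in \eqref{eq:range}. Its polynomial coefficient must vanish. At $z=0$ this says $V_hR(a_i,\mu_a;y)\eta=0$ for all $y$ and $\eta$. Thus $V_h=0$, contradicting (S2).

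By continuity, $\{A_ha_i\}\subset\{A_hb_j\}$ for all $t$ and $v$. By (S1), for a dense set of $v$ the vectors $A_ha_i$ are distinct at all times. For those $v$, continuity from $t=0$ gives $A_ha_i=A_hb_i$. This extends to all $v$ and holds for every $h$, so $a=b$ by (S3). We have obtained \eqref{eq:traj}, and conclude as in Theorem~\ref{thm:main}.

\emph{Proof of (b).} The relations \eqref{eq:group} imply \eqref{eq:law} with $\phi_t(x)=g(t)x$. Conversely, suppose the networks are equivalent. By (a), Eq.~\eqref{eq:law} holds. Insert $\mu=(\delta_x+\lambda\delta_y)/(1+\lambda)$ and subtract the value at $\lambda=0$:
\[
\sum_h\frac{\lambda e^{s_h}}{1+\lambda e^{s_h}}D\phi(x)V_h(y-x)
=\dot\tau\sum_l\frac{\lambda e^{s'_l}}{1+\lambda e^{s'_l}}V'_l\bigl(\phi(y)-\phi(x)\bigr).
\]
Here $s_h=x^TA_h(y-x)$ and $s'_l=\phi(x)^TA'_l(\phi(y)-\phi(x))$. On an open dense set of $(x,y)$, the poles in $\lambda$ on each side are distinct and have nonzero residues. Comparing them gives a locally constant bijection of the heads under which
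\[
s_h=s'_h,\qquad D\phi(x)V_h(y-x)=\dot\tau V'_h\bigl(\phi(y)-\phi(x)\bigr).
\]
Differentiate the second identity twice in $y$. By (S3), $D^2\phi=0$ on a dense set, so $\phi(x)=gx+e$. The two identities are now polynomial, and hold everywhere if they hold on an open set. They give the first two relations in \eqref{eq:group}, and also $A_h'^{\,T}e=0$ for all $h$. Thus $e=0$. The bijection is constant in $t$ because the $A'_h$ stay distinct. Taking $\mu=\delta_x$ in \eqref{eq:law} gives the last relation.
\end{proof}

\section{A complete gauge fixing}

The proof supplies a normal form. Choose $\chi$ as in \eqref{eq:clock}, with $c>0$ for the networks being compared. Change coordinates by
\[
(t,x)\mapsto\bigl(\sigma(t)/\Lambda,\;Y_t^{-1}(x)\bigr),
\]
and call the transformed force $\widehat F$. This map need not be the identity at $t=1$, so we retain $Y_1$ as a final tokenwise map. In the new coordinates,
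\[
\widehat F(t,x,\delta_x)=0,\qquad c=\text{constant}.
\]
Isolated tokens are at rest, and depth is measured by a clock built from attention. This resembles the synchronous gauge of general relativity.

For equivalent networks we found $\Lambda=\Lambda'$, $\tau=\sigma'^{-1}\circ\sigma$ and $\phi_t=Y'_{\tau(t)}\circ Y_t^{-1}$. Under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:softmax}(a), two networks are therefore equivalent exactly when $(\widehat F,Y_1)=(\widehat F',Y'_1)$. No residual freedom remains.

\section{Conclusions}

For generic causal transformers, spacetime diffeomorphisms account for every redundancy. The input-output map determines the order of the computation, the hidden states, and the interaction between tokens at each depth, up to a choice of coordinates. This comes from the causal structure and does not depend on a formula for the layers.

Our results concern exact equality on real-valued prompts of unbounded length, and give no stability estimate. They do not cover relative position encodings or nonsmooth activations. We also do not know whether irreducibility alone suffices in Theorem~\ref{thm:main}. This matters for finite-rank kernels such as linear attention, which violate (R1).

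\appendix

\section{Proof of Lemma~\ref{lem:prompt}}\label{app:prompt}

We make the following constructions for each of the two networks.

\paragraph{Cutoff.}
Choose an open ball containing the tokens of the given phrases. By \eqref{eq:growth} and Gronwall's inequality, masked and unmasked trajectories starting in it stay in a fixed larger closed ball, whatever the number of tokens. There, the averages of $k$ stay in a compact convex subset of $O$. Multiply $k$ and $G$ by cutoff functions equal to one near these sets. This changes neither those trajectories nor the matrices $B_{vw}$. We may thus take $O=\R^p$ and assume that $k$ and $G$ have compact support. We use only inputs from the original ball.

\paragraph{An equation for the context.}
Let $Z=C_b^2(\R^d;\R^p)$ and $E=C([0,1];Z)$. For $m\in E$, let $X^m(y)$ solve
\[
\dot X=G(t,X,m(t,X)),\qquad X_0=y.
\]
For a phrase $v=(y_1,\ldots,y_q)$, define
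\[
N_v(m)(t,\cdot)=\frac1q\sum_ik\bigl(t,\cdot,X_t^m(y_i)\bigr),\qquad
m_v(t,\cdot)=\frac1q\sum_ik\bigl(t,\cdot,Y_i^v(t)\bigr).
\]
Then $X^{m_v}(y_i)=Y_i^v$ and $N_v(m_v)=m_v$. All $N_v$ take values in one closed ball $\mathcal B\subset E$. If $\Gamma(t,r)$ is the propagator of the equation linearized about $X=X^m(y)$, then
\begin{equation}\label{eq:var}
\bigl(D_mX^m(y)\,\nu\bigr)(t)=\int_0^t\Gamma(t,r)\,\p_uG\bigl(r,X_r,m(r,X_r)\bigr)\,\nu(r,X_r)\,dr.
\end{equation}

Let $\mathcal V$ be the Banach algebra of operators $(A\nu)(t)=\int_0^tA(t,r)\nu(r)\,dr$ on $E$ whose kernels are norm-continuous families of operators on $Z$. Its norm is the supremum norm of the kernel. Eq.~\eqref{eq:var} shows that $DN_v(m)\in\mathcal V$. On bounded sets, $m\mapsto DN_v(m)$ is bounded and Lipschitz into $\mathcal V$. Indeed, $X$ and $\Gamma$ are Lipschitz in $m$ by Gronwall's inequality and the $C^2$ bound, and evaluation at $X_r$ is Lipschitz in $X_r$ as an operator on $Z$.

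Let $\Psi_v^s$ be the flow of
\begin{equation}\label{eq:context}
\frac{dm}{ds}=N_v(m)-m.
\end{equation}
It is continuously differentiable and preserves $\mathcal B$ for $s\ge0$.

\paragraph{Estimates.}
We write $e^{o(s)}$ for a bound $C_\epsilon e^{\epsilon s}$ valid for every $\epsilon>0$. A product of $j$ elements of $\mathcal V$ of norm at most $C$ has norm at most $C^j/(j-1)!$. Consequently, an ordered exponential of such elements over an interval of length $s$ has norm at most
\[
1+\sum_{j\ge1}\frac{(Cs)^j}{j!\,(j-1)!}\le e^{o(s)}.
\]
The same bound holds for $e^{sA}$ with complex $s$, with $|s|$ in place of $s$.

The difference of two solutions of \eqref{eq:context} obeys a linear equation whose coefficient is $-1$ plus an average of $DN_v$. Hence, for $m,\wt m\in\mathcal B$,
\begin{equation}\label{eq:contract}
\|\Psi_v^sm-\Psi_v^s\wt m\|\le e^{-s+o(s)}\|m-\wt m\|.
\end{equation}
Put $T_v(s;m)=e^sD\Psi_v^s(m)$ and $L_v=DN_v(m_v)$. Then $\p_sT_v=DN_v(\Psi_v^sm)T_v$, so $\|T_v\|\le e^{o(s)}$. Duhamel's formula gives
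\begin{equation}\label{eq:lip}
\|T_v(s;m)-T_v(s;\wt m)\|\le e^{o(s)}\|m-\wt m\|.
\end{equation}
Moreover,
\[
\p_s\bigl(e^{-sL_v}T_v(s;m_w)\bigr)=e^{-sL_v}\bigl[DN_v(\Psi_v^sm_w)-L_v\bigr]T_v(s;m_w)
\]
has $\mathcal V$-norm at most $e^{-s+o(s)}$, by \eqref{eq:contract} with $\wt m=m_v$. Thus $e^{-sL_v}T_v(s;m_w)$ has a limit $S_{vw}\in1+\mathcal V$, and
\begin{equation}\label{eq:wave}
\|T_v(s;m_w)-e^{sL_v}S_{vw}\|\le e^{-s+o(s)}.
\end{equation}

\paragraph{The operators $H_{vw}$.}
Factor $L_v=\iota_v\pi_v$, where
\[
(\pi_v\nu)_i=D_mX^m(y_i)\big|_{m=m_v}\nu,\qquad
(\iota_v\eta)(t,\cdot)=\frac1q\sum_i\p_yk\bigl(t,\cdot,Y_i^v(t)\bigr)\eta_i(t).
\]
Define $H_{vw}=\pi_vS_{vw}\iota_w$. By \eqref{eq:var}, the kernel of $\pi_v\iota_w$ has blocks $\Gamma_i(t,r)B_{vw}(r)_{ij}$, where $\Gamma_i$ is smooth and $\Gamma_i(r,r)=1_d$. The kernel of $\pi_v(S_{vw}-1)\iota_w$ is an integral over $[r,t]$ of a continuous function, so it is $t-r$ times a continuous function. Therefore $H_{vw}$ has order one and symbol $B_{vw}$.

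\paragraph{Long prompts.}
For a masked sequence with inputs $y_I$, put $m_I(t,\cdot)=I^{-1}\sum_{J\le I}k(t,\cdot,x_J(t))\in\mathcal B$. Then $x_I=X^{m_I}(y_I)$ and
\[
m_I-m_{I-1}=\frac1I\bigl(N_{y_I}(m_I)-m_{I-1}\bigr).
\]
These increments are $O(1/I)$. If positions $I+1,\ldots,I+q$ spell the phrase $v$, the Lipschitz bound gives
\[
m_{I+q}-m_I=\log(1+q/I)\,\bigl(N_v(m_I)-m_I\bigr)+O(I^{-2}).
\]
This is an Euler scheme for \eqref{eq:context} in the variable $\log I$.

Fix $s_1,\ldots,s_n>0$. Begin with $I_0$ copies of the token $v_0$, so that $m_{I_0}=m_{v_0}$. For $j=1,\ldots,n$, repeat $v_j$ until position $I_0e^{s_1+\cdots+s_j}+O(1)$. Append any token $y$. The accumulated error is $O(1/I_0)$, so as $I_0\to\infty$ the last output tends to
\begin{equation}\label{eq:observable}
X_1^{m^n}(y),\qquad\text{where } m^0=m_{v_0},\quad m^j=\Psi_{v_j}^{s_j}m^{j-1}.
\end{equation}
Equivalent networks therefore give the same values \eqref{eq:observable}. Letting $s_n\to\infty$, with $v_n$ any phrase and $y$ one of its tokens, shows that they also have the same unmasked outputs.

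\paragraph{Extraction of the coefficient.}
Now let $y=v_n$ be a single token. Differentiate \eqref{eq:observable} with respect to the token in the initial block, holding all later blocks fixed. The derivative of $m_{v_0}$ is $\iota_{v_0}J$. After multiplication by $e^{s_1+\cdots+s_n}$, we obtain
\[
\mathcal D(s)=D_mX_1^m(v_n)\big|_{m=m^n}\;T_{v_n}(s_n;m^{n-1})\cdots T_{v_1}(s_1;m^0)\,\iota_{v_0}J,
\]
and $\mathcal D=\mathcal D'$. Compare this with the entire function
\[
\mathcal E(s)=\bigl(\pi_{v_n}e^{s_nL_{v_n}}S_{v_nv_{n-1}}\cdots e^{s_1L_{v_1}}S_{v_1v_0}\iota_{v_0}J\bigr)(1).
\]
Fix $\theta\in(0,\infty)^n$ and put $s=\lambda\theta$. By \eqref{eq:contract}, each $m^j-m_{v_j}$ is exponentially small as $\lambda\to+\infty$. By \eqref{eq:lip} and \eqref{eq:wave}, corresponding factors of $\mathcal D$ and $\mathcal E$ differ by exponentially small amounts. All factors are bounded by $e^{o(\lambda)}$. Hence
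\[
\mathcal E(\lambda\theta)-\mathcal E'(\lambda\theta)=\sum_{j\ge0}f_j\lambda^j
\]
decays exponentially on the positive axis and is bounded by $e^{o(|\lambda|)}$ on $\mathbb C$.

The growth bound shows that its Laplace transform is given by the series $\sum_jj!f_j\zeta^{-j-1}$, which converges for all $\zeta\ne0$. The decay shows that this transform is holomorphic at $\zeta=0$. Thus all $f_j$ vanish. Since $\theta$ was arbitrary, $\mathcal E=\mathcal E'$. The coefficient of $s_1\cdots s_{n-1}$ in $\mathcal E$ is
\[
\bigl(H_{v_nv_{n-1}}\cdots H_{v_1v_0}J\bigr)(1),
\]
which proves the lemma. \qed

\paragraph{The discrete case.}
For a stack of $D$ layers, bounded inputs give bounded hidden states by compactness, so the cutoff is available. Take $E=Z^D$ and
\[
X^{(l)}=G_l\bigl(X^{(l-1)},m_l(X^{(l-1)})\bigr),\qquad N_y(m)_l=k_l(\cdot,X^{(l-1)}).
\]
Let $\mathcal V$ consist of the strictly lower triangular $D\times D$ matrices of operators on $Z$. It is nilpotent, so its ordered exponentials grow polynomially. All the steps above apply, with evaluation at level $D$ in place of $t=1$.

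The operator $H_{vw}$ now acts on sequences $(\eta^{(0)},\ldots,\eta^{(D)})$. The term $\pi_v\iota_w$ raises the level by at least one, and its $(l,l-1)$ entry is $B^{(l)}_{vw}$. The term $\pi_v(S_{vw}-1)\iota_w$ raises the level by at least two. Since $J^{(0)}=1_d$, a product of $D$ such operators gives \eqref{eq:mps}, and every longer product vanishes.

\section{Genericity of the conditions}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The perturbation adds $\p_y\kappa(t,x,y)$ to $R_t(x,\mu;y)$. Fix $q$ and a compact set $\mathcal C$ of points $(t,x,y,a_1,\ldots,a_q)$ with distinct $a_i$. Require at every point of $\mathcal C$ that the products $B_t(x,z)B_t(z,y)$ span $M_d$, that (R1) holds for $a$, and that no $R_t(a_i,\mu_a;\cdot)$ vanishes identically. By compactness, this is an open condition on $\kappa$.

To prove density, choose distinct points $z_1,\ldots,z_K$ outside a closed ball whose interior contains all the spatial coordinates in $\mathcal C$. Choose bump functions with disjoint supports, with $\psi_0=1$ on that ball and $\psi_j=1$ near $z_j$. Add to $\kappa$ the finite-dimensional family
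\[
\sum_{j=1}^K\bigl[\psi_j(x)\psi_0(y)p_j(y)+\psi_0(x)\psi_j(y)Q_jy\bigr],
\]
where $Q_j\in M_d$ and $p_j$ is a polynomial map of degree at most $2q$. Test the three requirements only at the points $z_j$. By Hermite interpolation, the matrices entering each requirement can be varied freely and independently.

The requirements fail on algebraic sets of codimension at least $K-d^2+1$, $(K-q)d+1$ and $Kd^2$, respectively. For the first bound, a nonzero linear functional annihilating all $K$ products imposes one nontrivial equation on each of $K$ independent pairs of matrices. Up to scale, the functional has $d^2-1$ parameters. For large $K$, all three codimensions exceed the dimension $1+(q+2)d$ of the space containing $\mathcal C$. By Sard's theorem, almost every member of the family meets the requirements throughout $\mathcal C$.

Countably many choices of $q$ and $\mathcal C$ cover all cases. Baire's theorem completes the proof, with $\Omega=\R^d$.
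\end{proof}

Finally, we justify the genericity of (S1)--(S3) when $2\le d_{\rm h}<d$. A generic smooth path avoids an algebraic set of codimension at least two. Each weight factor loses rank in codimension $d-d_{\rm h}+1\ge2$, so we may assume that all factors have full rank. Then $V_l^2=0$ has codimension $d_{\rm h}^2$, and we exclude it as well.

Now vary only $W_h^{\rm(k)}$. Equality of the quadratic forms of $A_h$ and $A_l$ imposes at least $d$ independent affine equations, and $A_hV_l^2=0$ imposes at least $d_{\rm h}$. Multiplying $A_h-A_l$ by a left inverse of $W_h^{{\rm(q)}T}$ gives an arbitrary $d_{\rm h}\times d$ matrix. This has rank at most one in codimension $(d_{\rm h}-1)(d-1)\ge2$.

Condition (S3) says that the four concatenated $n_{\rm h}d_{\rm h}\times d$ weight matrices have rank $d$. It fails in codimension $n_{\rm h}d_{\rm h}-d+1$, which is at least two when $n_{\rm h}d_{\rm h}>d$. When $n_{\rm h}d_{\rm h}=d$, it is the invertibility assumed in Section~\ref{sec:softmax}.

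\end{document}
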